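\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\arabic{subsection}}
\renewcommand{\thesubsubsection}{\Alph{subsubsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\sg}[1]{\|#1\|_{\mathrm{sg}}}
\newcommand{\LN}{\operatorname{LN}}
\newcommand{\Dis}{\operatorname{Dis}}
\newcommand{\loss}{\mathcal{L}}
\newcommand{\Ch}{C_{\mathrm{h}}}
\newcommand{\bt}{\bar\theta}
\newcommand{\op}{o_{\mathbb{P}}(1)}

\title{Effective Theory of Weight-Tied Transformers:\\ Feature Learning under Neural-Tangent Scaling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
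\maketitle

\begin{abstract}
We study Transformers of width $n$ with tied word embeddings, under the scalings $s\in[0,1)$ that run from neural-tangent toward maximal-update. The depth and a finite data distribution are fixed, and the logarithm of the vocabulary size is $o(n^{(1-s)/2})$. With their skip paths intact, these networks cannot learn a non-copying task lazily. We find what they do instead. Over order $n^{(1-s)/2}$ steps, SGD converges to one deterministic feature-learning limit for all $s<1$, learning rates and batch sizes: the maximal-update flow of the perceptron loss. This requires smooth activations, and attention that either uses maximal-update logit scaling or normalizes queries, keys and values. The limit is proved on an initial interval of rescaled time. It holds on every bounded interval for attention-only networks of the first kind, and also when the last skip path is weak and the last block's features are linearly independent. In the latter case we obtain the sharp learning time.
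\end{abstract}

\tableofcontents

\section{Theoretical Foundations}\label{part:theory}

\begin{flushright}\textit{One shall stand, one shall fall.}\\ Optimus Prime\end{flushright}

Widening a neural network leads to one of two familiar limits. Under neural-tangent scaling, the representation freezes and training becomes a kernel method~\cite{JGH,COB}. Under maximal-update scaling, the representation keeps moving~\cite{YH}. A parameter $s\in[0,1]$ interpolates between the two~\cite{Yaida}, and for every $s<1$ feature learning is expected to fade as the width $n$ grows. Dinan, Yaida and Zhang~\cite{DYZ} worked out these scalings for Transformers and based their hyperparameter recommendations on this picture.

Their language models share one word-embedding matrix between the stem and the head~\cite{PW}. In a footnote they observe that this creates a \emph{contact term} in the output covariance. It affects one output among $V$, the vocabulary size, so they judge that it need not cause trouble when $n\lesssim V$.

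We'll show that this term decides the infinite-width limit. Put
\[
\beta=n^{(1-s)/2},\qquad 0\le s<1 .
\]
The contact term gives the input token a logit of order $\beta$. As soon as $\log V=o(\beta)$, which allows $V$ to be any power of $n$, a fresh network copies its input with near certainty. To stop copying, it has to travel as far as a maximal-update network does. For fixed depth and a fixed finite data distribution, we prove three things.
\begin{enumerate}
\item \emph{Training cannot be lazy} (Proposition~\ref{prop:contact}). On any task other than pure copying, matching even a uniform guess requires an order-one change in the embeddings or the final features. This holds for any optimizer and for the attention of Ref.~\cite{DYZ}.
\item \emph{All scalings $s<1$ share one limit} (Theorem~\ref{thm:limit}). For the regular Transformers defined in \S\ref{sec:setup}, SGD over $\tau\beta/\eta$ steps, with $\eta$ the learning rate, converges to the maximal-update flow of the perceptron loss. The range is $\tau\le\tau_0$ for a width-independent $\tau_0>0$, and every bounded interval in two special cases.
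\item \emph{This limit learns features} (Theorems~\ref{thm:first} and~\ref{thm:time}). In a bigram task, the embeddings initially align at a rate proportional to the bigram frequencies. With a weak last skip path and linearly independent features, the data are learned at a sharp time of order $\beta$.
\end{enumerate}

The large logit itself is known. Besides Ref.~\cite{DYZ}, Kalra and Barkeshli~\cite[App.~H.15]{KB} note logits of order $\sqrt n$ in a naive tied parametrization, and Ref.~\cite{LHAG} studies tied gradients empirically. It is also known that lazy training needs a bounded initial output~\cite{COB}, and that logistic regression turns into the perceptron at large scale~\cite{Tyurin}. Infinite-width Transformers have been analyzed at initialization~\cite{SKI,TPT}, and under scalings designed to learn features~\cite{BCP,muAP}. We know of no earlier derivation of the training limit of a tied network at $s<1$. Theorems about a fixed number of steps cannot reach it, because the number of steps diverges and the loss becomes nonsmooth.\footnote{The proof borrows several ideas. We use the Master Theorem of Tensor Programs~\cite{TP3,YH}. Comparing trajectories through the convexity of an outer loss is standard in composite optimization~\cite{DR,DD}. Passing to continuous time through bounds on response functions follows Celentano, Cheng and Montanari~\cite{CCM}, and the truncation in our Gronwall estimate is in the spirit of Yudovich~\cite{Yud}. For deep linear networks, a continuous-time maximal-update limit was obtained in Ref.~\cite{CCFF}.}

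We'll set up the model in \S\ref{sec:setup} and compute the initial logits in \S\ref{sec:logits}. After collecting our tools in \S\ref{sec:graphs}, we'll state and prove the limit theorem in \S\ref{sec:training}, leaving one tail estimate to the Appendix. Part~\ref{part:practice} draws the consequences and lists what remains open.

\setcounter{subsection}{-1}
\subsection{A Crash Course on Tied Transformers}\label{sec:setup}

For vectors whose dimension $d$ is proportional to $n$, we write $\ip uv=d^{-1}\sum_iu_iv_i$ and $\|u\|^2=\ip uu$. Arrays indexed by contexts and tokens carry the ordinary dot product. Constants $c,C>0$ do not depend on $n$, and ``with high probability'' means with probability tending to one.

\subsubsection{Data}

Fix finitely many contexts $\alpha$, with weights $w_\alpha>0$ that sum to one. A context is a sequence of tokens from a fixed set $\{1,\dots,V_0\}$, with a marked position at which the prediction is read. Let $x_\alpha$ be the input token at that position, and let $\pi_\alpha$ be the target distribution on $\{1,\dots,V_0\}$. We assume that the task is not pure copying:
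\begin{equation}\label{eq:nocopy}
\sum_\alpha w_\alpha(1-\pi_{\alpha x_\alpha})>0 .
\end{equation}
The vocabulary is either \emph{fixed}, with $V=V_0$, or \emph{growing}, with $V\to\infty$ and $\log V=o(\beta)$. We call the tokens $j>V_0$ \emph{unused}.

\subsubsection{Stem and Bulk Blocks}

With word embeddings $E_j\in\R^n$ and positional embeddings $E_t^{\rm pos}\in\R^n$, the residual stream is
\[
z_t^{(0)}=E_{x_t}+E_t^{\rm pos},\qquad z_t^{(l)}=\xi_l\,z_t^{(l-1)}+r_t^{(l)},\qquad l=1,\dots,L .
\]
The skip gains $\xi_l\in[0,1]$ are fixed, and $\xi=\prod_l\xi_l$. The standard network has $\xi=1$. Layer normalization is
\[
\LN(z)=\frac{Pz}{\sqrt{\|Pz\|^2+\epsilon}},\qquad Pz=z-\ip{\mathbf 1}{z}\mathbf 1,\qquad \epsilon>0 .
\]
Each residual path acts on $\LN(z^{(l-1)})$ and ends with its own output matrix, so that $r_t^{(l)}=O^{(l)}o_t^{(l)}$. It is of one of two kinds.

In a multilayer perceptron (MLP) block, $o_t=\sigma(W\LN(z_t))$ has dimension $Mn$ for a fixed integer $M$. The activation $\sigma$ is $C^2$ with bounded first and second derivatives, as GELU is.

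In an attention block, $o_t$ is the output of $H$ softmax heads of size $\Ch=n/H$, with or without a causal mask. We call the Transformer \emph{regular} if its attention is of one of the following types.
\begin{itemize}
\item[(A1)] $H$ is fixed, and the attention logits are $q\cdot k/\Ch$, as in Ref.~\cite{TP5}.
\item[(A2)] $\Ch$ is fixed, the attention logits are $q\cdot k/\sqrt{\Ch}$, and each head first normalizes its queries, keys and values by $u\mapsto u/\sqrt{|u|^2/\Ch+\epsilon}$.
\end{itemize}
Regularity is needed everywhere except in Proposition~\ref{prop:contact}.

The initial parameters $\theta_0$ are independent centered Gaussians. The variance is $1$ for word embeddings, a constant for positional embeddings, and a positive constant divided by the fan-in for matrices.

\subsubsection{Head Block and Loss}

Let $z_\alpha$ be the last residual vector at the marked position, and let $\hat z_\alpha=\LN(z_\alpha)$. The tied head with the rescaling factor $n^{-(1+s)/2}$ of Ref.~\cite{DYZ} outputs the logits
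\[
\beta F_{\alpha j},\qquad F_{\alpha j}(\theta)=\ip{E_j}{\hat z_\alpha}.
\]
The cross-entropy is $\loss(\theta)=\beta\,\ell_\beta(F(\theta))$, where
\[
\ell_b(F)=\sum_\alpha w_\alpha\Big[\frac1b\log\sum_je^{bF_{\alpha j}}-\pi_\alpha\cdot F_\alpha\Big].
\]
Its zero-temperature limit is the multiclass \emph{perceptron loss}
\[
\ell(F)=\sum_\alpha w_\alpha\Big[\max_{j\le V_0}F_{\alpha j}-\pi_\alpha\cdot F_\alpha\Big]\ge0 .
\]
Both losses are convex, and $0\le\ell_b-\ell\le(\log V)/b$ for a fixed vocabulary. For a growing vocabulary, we include in the maximum one \emph{silent} token whose logit is identically zero. It will stand for all the unused tokens.

The subdifferential $\partial\ell(F)$ consists of the arrays $\chi_{\alpha j}=w_\alpha(p_{\alpha j}-\pi_{\alpha j})$, $j\le V_0$, where each $p_\alpha$ is a probability vector supported on the maximizing tokens.

\subsubsection{SGD}

The learning-rate factors of Ref.~\cite{DYZ} are $n^s$ for word embeddings, $\Lambda_{\rm pos}n^s$ for positional embeddings, and $\Lambda_Wn^{s-1}$ for each matrix $W$, with fixed positive $\Lambda$'s. They suggest the Hilbert norm
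\begin{equation}\label{eq:metric}
\|\delta\theta\|^2=\sum_j\|\delta E_j\|^2+\Lambda_{\rm pos}^{-1}\sum_t\|\delta E_t^{\rm pos}\|^2+\sum_W\Lambda_W^{-1}\|\delta W\|_{\rm F}^2 .
\end{equation}
Let $J(\theta)$ be the derivative of $F$, and let $J^*$ be its adjoint in this norm. Since $n^{s-1}=\beta^{-2}$, the neural tangent kernel of the logits is $JJ^*$, and SGD with learning rate $\eta$ reads
\begin{equation}\label{eq:sgd}
\theta_{k+1}=\theta_k-h\,J(\theta_k)^*\tilde\chi_k,\qquad h=\eta/\beta .
\end{equation}
Here $\tilde\chi_k$ is the minibatch estimate of $\chi_k=\nabla\ell_\beta(F(\theta_k))$. We only use that $\E[\tilde\chi_k\mid\text{past}]=\chi_k$ and $|\tilde\chi_k|_1\le2$, so the batch size is arbitrary. We write $\theta(\tau)$ for the piecewise linear path with $\theta(kh)=\theta_k$.

\subsection{Statistics of Logits}\label{sec:logits}

We measure the change in the representation by
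\[
\Dis(\theta)=\max_{j\le V_0}\|E_j(\theta)-E_j(\theta_0)\|+\max_\alpha\|\hat z_\alpha(\theta)-\hat z_\alpha(\theta_0)\| .
\]
In lazy training this quantity vanishes as $n\to\infty$.

\begin{proposition}\label{prop:contact}
For any number of heads and any scaling of the attention logits,
\begin{equation}\label{eq:contact}
F_{\alpha j}(\theta_0)=\frac{\xi\,\delta_{jx_\alpha}}{\sqrt{\|Pz_\alpha\|^2+\epsilon}}+\op,\qquad j\le V_0 .
\end{equation}
If $\xi>0$, there is $c_0>0$ such that, with high probability,
\begin{equation}\label{eq:nolazy}
\loss(\theta)\ge\beta\,\big(c_0-4\Dis(\theta)\big)\qquad\text{for all }\theta .
\end{equation}
In particular, for large $n$, every $\theta$ with $\loss(\theta)\le\log V$ then has $\Dis(\theta)\ge c_0/5$.
\end{proposition}

\begin{proof}
With high probability, all initial matrices have operator norm at most $C$, and $\|E_j\|\le2$ for $j\le V_0$. Normalized vectors have norm at most one, and each head outputs a convex combination of its values. Hence all $\|o_t^{(l)}\|$ and $\|z_t^{(l)}\|$ are at most $C$.

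Condition on the embeddings and on everything computed before $O^{(l)}$ is applied. Then $r_t^{(l)}$ has independent centered Gaussian coordinates of bounded variance, so
\begin{equation}\label{eq:fresh}
\ip{u}{r_t^{(l)}}=\op\quad\text{for each earlier vector $u$ of bounded norm.}
\end{equation}
Therefore $\ip{E_j}{z_\alpha}=\xi\delta_{jx_\alpha}+\op$. Since $\ip{E_j}{\mathbf 1}=\op$, this gives~\eqref{eq:contact}.

For every $\theta$ we have $\loss/\beta\ge\sum_\alpha w_\alpha(F_{\alpha x_\alpha}-\pi_\alpha\cdot F_\alpha)$. At $\theta_0$ the right side is at least some $c_0>0$, by~\eqref{eq:nocopy} and~\eqref{eq:contact}. Finally, Cauchy--Schwarz gives
\begin{equation}\label{eq:Fdis}
|F_{\alpha j}(\theta)-F_{\alpha j}(\theta_0)|\le2\Dis(\theta),\qquad j\le V_0,
\end{equation}
and~\eqref{eq:nolazy} follows.
\end{proof}

\subsection{A Crash Course on Computation Graphs}\label{sec:graphs}

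From here on the Transformer is regular. Cut all vectors and matrices into blocks of side $d$, where $d=n/H$ under (A1) and $d=n/\Ch$ under (A2). In the second case, a block of queries, keys or values collects one channel from all the heads. Each output $F_{\alpha j}$ is then computed by a graph of fixed size with four operations:
\begin{enumerate}
\item a product $Wu$ with a $d\times d$ parameter matrix;
\item a coordinatewise map $\phi(u^1,\dots,u^m)$, where $\phi$ is $C^2$ with bounded first and second derivatives;
\item a scalar, given by a smooth function of inner products of earlier vectors;
\item a linear combination of earlier vectors, with earlier scalars as coefficients.
\end{enumerate}
The vector $\mathbf 1$ is a fixed input. Layer normalization and the mixing in (A1) use operations 3 and 4. The activation and the mixing in (A2) use operation 2. We call the vectors of this graph \emph{forward} vectors.

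Backpropagation computes the \emph{backward} vector $d\,\partial F_{\alpha j}/\partial u$ of each forward vector $u$. It uses operations 3 and 4, products $W^{\top}v$, and \emph{gates}
\[
\partial_a\phi(u^1,\dots,u^m)\,v ,
\]
in which the $u$'s are forward vectors and $v$ is a backward vector. The gradient with respect to a matrix is a finite sum of terms $vu^{\top}/d$, whose Frobenius norm is $\|v\|\,\|u\|$.

\subsubsection{Stability}

Gates are the only operations that fail to be Lipschitz on bounded sets uniformly in $d$. We quantify the failure by
\[
T_R(\theta)=\max_v\big\|(|v|-R)_+\big\| ,
\]
where $v$ ranges over the backward vectors that enter a gate, for all outputs. If there are no gates, $T_R=0$.

Let $\mathcal G$ be the event that all initial matrices have operator norm at most $C$ and all initial embeddings have norm at most $C$. It has high probability because $\log V=o(n)$, and we work on it from now on. Let $\mathcal B(\rho)$ be the ball of radius $\rho$ around $\theta_0$ in the norm~\eqref{eq:metric}. We write $\|J\|$ for the largest norm of the gradient of a single output.

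\begin{lemma}\label{lem:stable}
On $\mathcal B(\rho)$, all nodes of the graph and $J$ are bounded, and the forward nodes are Lipschitz. For $\theta,\bt\in\mathcal B(\rho)$, $\Delta=\theta-\bt$ and $R\ge1$,
\begin{align}
\|J(\theta)-J(\bt)\|&\le C\big(R\|\Delta\|+T_R(\bt)\big),\label{eq:Jstable}\\
|F(\theta)-F(\bt)-J(\theta')\Delta|_\infty&\le C\|\Delta\|\big(R\|\Delta\|+T_R(\bt)\big),\qquad\theta'\in\{\theta,\bt\}.\label{eq:taylor}
\end{align}
The constants depend on $\rho$, but not on $n$, $V$, $R$ or the skip gains.
\end{lemma}

\begin{proof}
The operator norm of a perturbation is at most its Frobenius norm. Boundedness and the forward Lipschitz bounds therefore follow by induction along the graph. At a gate we have, coordinatewise,
\[
|\partial_a\phi(u)v-\partial_a\phi(\bar u)\bar v|\le C|v-\bar v|+CR\,|u-\bar u|+C(|\bar v|-R)_+ .
\]
The factor $R$ multiplies only a forward difference, whose norm is at most $C\|\Delta\|$. Induction along the backward pass thus gives~\eqref{eq:Jstable}, with a single power of $R$. Integrating along the segment from $\bt$ to $\theta$ gives~\eqref{eq:taylor}.
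\end{proof}

The lemma needs tails at only one of the two points. We'll therefore never have to estimate tails along SGD itself.

\subsubsection{The Master Theorem}

We use the following result of Yang~\cite[Thm.~E.15]{TP3}, in the form of~\cite[Thm.~7.4]{YH}. A function is pseudo-Lipschitz if its local Lipschitz constant grows at most polynomially.

\begin{quote}
Consider a fixed finite program that starts from vectors in $\R^d$ with i.i.d.\ Gaussian coordinates and independent matrices $W$ with i.i.d.\ $N(0,c_W/d)$ entries. It may multiply a vector by $W$ or $W^\top$, apply a pseudo-Lipschitz function of earlier vectors and scalars coordinatewise, or average such a function over the coordinates. Almost surely as $d\to\infty$, every scalar converges to a constant, and the coordinate average of any pseudo-Lipschitz function of the vectors $u$ converges to its expectation under random variables $X_u$, defined as follows.

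Initial vectors keep their Gaussian laws. Coordinatewise functions act on the $X$'s, with scalars replaced by their limits. Products obey
\begin{equation}\label{eq:master}
X_{Wu}=g_{Wu}+c_W\sum_{v}\E\bigg[\frac{\partial X_u}{\partial g_{W^\top v}}\bigg]X_v ,
\end{equation}
where the sum runs over earlier products $W^\top v$, and likewise with $W$ and $W^\top$ exchanged. The $g$'s are jointly centered Gaussian, with $\E g_{Wu}^2=c_W\E X_u^2$. The derivative is that of the recursive expression for $X_u$, with the $g$'s as formal variables and all deterministic coefficients held fixed.
\end{quote}

On $\mathcal G$, our scalars stay in fixed compact sets by Lemma~\ref{lem:stable}. We may thus cut off the smooth functions in operation 3, which makes them pseudo-Lipschitz.

As a first application, $\|Pz_\alpha\|^2$ converges at initialization to a constant $G_\alpha$. So~\eqref{eq:contact} becomes
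\begin{equation}\label{eq:F0}
F_{\alpha j}(\theta_0)\to c_\alpha\delta_{jx_\alpha},\qquad c_\alpha=\frac{\xi}{\sqrt{G_\alpha+\epsilon}} .
\end{equation}

\subsection{Statistics of Training Trajectories}\label{sec:training}

For $b\ge1$ and $\gamma=b^{-2}$, define the \emph{proxy} by $\bt_0=\theta_0$ and
\begin{equation}\label{eq:proxy}
\bt_{i+1}=\bt_i-\gamma\,J(\bt_i)^*\bar\chi_i,\qquad\bar\chi_i=\nabla\ell_b(F(\bt_i)).
\end{equation}
This is full-batch gradient descent on the maximal-update network, $s=1$, with its logits multiplied by $b$. For a growing vocabulary, the proxy's softmax contains the silent token in place of the unused ones. Let $\bt(\tau)$ be the piecewise linear path with $\bt(i\gamma)=\bt_i$.

By an \emph{observable} we mean an entry of $F$ or of the neural tangent kernel $JJ^*$, or an inner product of two forward vectors taken at two possibly different times. Observables involve only the tokens $j\le V_0$.

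\begin{theorem}\label{thm:limit}
Consider a regular Transformer with a fixed or growing vocabulary. There is $\tau_0>0$ such that the following hold on $[0,\tau_0]$, for every $s\in[0,1)$, every $\eta>0$ and every minibatch scheme.
\begin{enumerate}
\item[(a)] Along $\theta(\tau)$, every observable converges in probability, uniformly in time, to a deterministic continuous function. Write $F(\tau)$ and $K(\tau)$ for the limits of $F$ and $JJ^*$. Then $\loss(\theta(\tau))/\beta\to\ell(F(\tau))$ in the same sense.
\item[(b)] These limits do not depend on $s$, $\eta$ or the minibatch scheme. They are the limits of the proxy's observables as first $n\to\infty$ and then $b\to\infty$.
\item[(c)] $F(\tau)$ is Lipschitz, and for almost every $\tau$,
\begin{equation}\label{eq:inclusion}
\frac{dF}{d\tau}=-K\chi,\qquad\chi(\tau)\in\partial\ell(F(\tau)),\qquad\frac{d}{d\tau}\ell(F)=-\chi\cdot K\chi .
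\end{equation}
If $K$ is invertible throughout an interval, then the average of $\chi_k$ over the corresponding SGD steps converges in probability to the average of $\chi$ over that interval.
\end{enumerate}
All of this holds on every bounded interval in either of two cases:
\begin{enumerate}
\item[(i)] the attention is of type {\rm(A1)} and there are no MLP blocks;
\item[(ii)] $\ell(F(\tau_*))=0$ for some $\tau_*\le\tau_0$. In this case $\|\theta(\tau)-\theta(\tau_*)\|\to0$ in probability, uniformly for bounded $\tau\ge\tau_*$.
\end{enumerate}
Both $\tau_0$ and the modulus of continuity of $K$ on $[0,\tau_0]$ can be chosen independently of the skip gains.
\end{theorem}

We'll prove this in three steps for a fixed vocabulary, and add the unused tokens in a fourth.

\subsubsection{The Proxy}

For fixed $b$, the proxy makes a fixed number of steps on a bounded interval. Each trained matrix is its initial value plus finitely many terms $vu^\top/d$, and $(vu^\top/d)u'=\ip u{u'}v$. The proxy is therefore a program covered by the Master Theorem, and its observables at grid times have deterministic limits. We need one estimate that is uniform in $b$, and we prove it in the Appendix.

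\begin{lemma}\label{lem:tails}
There are $\tau_0,c,C>0$, independent of $b$ and the skip gains, such that for $i\gamma\le\tau_0$ we have $\bt_i\in\mathcal B(1)$ and, for each $R\ge1$,
\begin{equation}\label{eq:tails}
T_R(\bt_i)\le Ce^{-cR^2}+\op\qquad\text{as }n\to\infty .
\end{equation}
\end{lemma}

The comparison below works on any interval $[0,\bar\tau]$ on which the proxy stays in a ball $\mathcal B(\rho)$ and satisfies~\eqref{eq:tails}, for all large $b$. Lemma~\ref{lem:tails} supplies this for $\bar\tau=\tau_0$. The two special cases supply it for every $\bar\tau$, as follows.

In case (i) there are no gates, so $T_R=0$. By~\eqref{eq:Jstable}, the gradient of $\ell_b\circ F$ is $Cb$-Lipschitz on any fixed ball. Since $\gamma=b^{-2}$, for large $b$ each step inside the ball lowers $\ell_b$ by at least $\|\bt_{i+1}-\bt_i\|^2/(2\gamma)$. Cauchy--Schwarz then gives
\[
\|\bt_i-\theta_0\|^2\le2i\gamma\,\ell_b(F(\theta_0))\le C\bar\tau ,
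\]
with $C$ independent of the ball. So the proxy never leaves a sufficiently large ball.

In case (ii), once the theorem has been proved on $[0,\tau_0]$, we \emph{stop} the proxy by setting $\bar\chi_i=0$ for $i\ge\lfloor\tau_*/\gamma\rfloor$. The conclusions of Lemma~\ref{lem:tails} then persist for all time.

\subsubsection{SGD Follows the Proxy}

We claim that for every $\zeta>0$ and all sufficiently large $b$, with high probability as $n\to\infty$,
\begin{equation}\label{eq:follow}
\sup_{\tau\le\bar\tau}\Big(\|\theta(\tau)-\bt_{\lfloor\tau/\gamma\rfloor}\|+\|J(\theta(\tau))-J(\bt_{\lfloor\tau/\gamma\rfloor})\|\Big)\le\zeta .
\end{equation}

Run SGD until its first iterate outside $\mathcal B(\rho+1)$. Up to that time both paths have bounded speed. For a time $\tau$, put
\[
k=\lfloor\tau/h\rfloor,\qquad i=\lfloor\tau/\gamma\rfloor,\qquad\Delta=\theta_k-\bt_i,\qquad e(\tau)=\|\theta(\tau)-\bt(\tau)\|^2 .
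\]
Abbreviate $F=F(\theta_k)$, $\bar F=F(\bt_i)$ and $T=\max_{i'\gamma\le\bar\tau}T_R(\bt_{i'})$. The vector $\Delta$ is within $C(h+\gamma)$ of $\theta(\tau)-\bt(\tau)$. Using~\eqref{eq:taylor} at both endpoints, we get
\begin{align}
\tfrac12e'(\tau)&\le-\tilde\chi_k\cdot J(\theta_k)\Delta+\bar\chi_i\cdot J(\bt_i)\Delta+C(h+\gamma)\nonumber\\
&\le-(\chi_k-\bar\chi_i)\cdot(F-\bar F)-(\tilde\chi_k-\chi_k)\cdot J(\theta_k)\Delta+C\big(R\|\Delta\|^2+T^2+h+\gamma\big).\label{eq:energy}
\end{align}

The first term contains the softmax, whose Lipschitz constant diverges with $\beta$. Convexity gives it a favorable sign, up to a small error:
\begin{equation}\label{eq:monotone}
-(\chi_k-\bar\chi_i)\cdot(F-\bar F)\le\ell_\beta(\bar F)-\ell_\beta(F)+\ell_b(F)-\ell_b(\bar F)\le\Big(\frac1\beta+\frac1b\Big)\log V .
\end{equation}
After the proxy has been stopped, the same term is at most $\ell_\beta(\bar F)$. This tends to $\ell(F(\tau_*))=0$ as $n\to\infty$ and then $b\to\infty$. In both situations, the term is at most $\delta_b+\op$, where $\delta_b\to0$ as $b\to\infty$.

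The second term is the minibatch noise. The proxy is determined by $\theta_0$, so the time integral of this term, sampled at multiples of $h$, is a martingale with increments at most $Ch$. By Doob's inequality its supremum is $O(\sqrt h)$ in $L^2$.

Gronwall's inequality applied to~\eqref{eq:energy}, together with~\eqref{eq:tails}, now gives
\[
\sup e\le Ce^{CR}\big(e^{-cR^2}+R\gamma+\delta_b\big)+\op .
\]
We make the deterministic part as small as we like by choosing first $R$ and then $b$. In particular SGD does not leave $\mathcal B(\rho+1)$. This proves the first half of~\eqref{eq:follow}. The second half follows from the first by~\eqref{eq:Jstable} and~\eqref{eq:tails}.

\subsubsection{The Limit}

Fix an observable. Let $\mathcal O_n$ be its value along SGD, and let $\mathcal O^b$ be its infinite-width limit along the proxy, held constant between grid times. By~\eqref{eq:follow} and Lemma~\ref{lem:stable}, for large $b$ we have $\sup|\mathcal O_n-\mathcal O^b|\le C\zeta$ with high probability. Two such deterministic functions $\mathcal O^b$ and $\mathcal O^{b'}$ are then within $2C\zeta$ of each other. Hence $\mathcal O^b$ converges uniformly as $b\to\infty$, and $\mathcal O_n$ converges in probability to the same limit. The proxy does not involve $s$, $\eta$ or the minibatches, so neither does the limit.

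The limits of forward observables are Lipschitz. By~\eqref{eq:Jstable} and~\eqref{eq:tails},
\[
|K(\tau)-K(\tau')|\le C\big(R|\tau-\tau'|+e^{-cR^2}\big)\qquad\text{for every }R\ge1,
\]
which is a modulus of continuity for $K$. The statement about the loss follows from $0\le\ell_\beta-\ell\le(\log V)/\beta$. This proves (a) and (b).

In case (ii), applying~\eqref{eq:follow} to the stopped proxy shows that SGD stops moving at $\tau_*$. The unstopped proxy has the same limit. Indeed, it is the iteration~\eqref{eq:sgd} without noise and with $(\beta,h)$ replaced by $(b,b^{-2})$, so the comparison of Step B applies to it as well.

For (c), note that along SGD,
\[
\frac{d}{d\tau}F(\theta(\tau))=-J(\theta(\tau))J(\theta_k)^*\tilde\chi_k .
\]
By~\eqref{eq:follow}, the product of Jacobians is $K(\tau)+\op$ uniformly in time. The martingale bound lets us replace $\tilde\chi_k$ by $\chi^n(\tau)=\chi_{\lfloor\tau/h\rfloor}$ under the integral. Thus
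\begin{equation}\label{eq:integral}
\sup_{\tau\le\bar\tau}\Big|F(\tau)-F(0)+\int_0^\tau K\chi^n\Big|=\op .
\end{equation}
Pass to a subsequence along which~\eqref{eq:integral} and the convergence of $F$ hold almost surely. Fix one such outcome, and let $\chi$ be a weak-$*$ limit point of the bounded functions $\chi^n$. Then $F(\tau)=F(0)-\int_0^\tau K\chi$. At each time, the softmax probability of a token that does not maximize $F_\alpha(\tau)$ tends to zero. Hence $\chi(\tau)\in\partial\ell(F(\tau))$ almost everywhere.

For such $\tau$, the function $\tau'\mapsto\ell(F(\tau'))-\chi(\tau)\cdot F(\tau')$ is minimal at $\tau'=\tau$. Differentiating there gives the last identity in~\eqref{eq:inclusion} almost everywhere.

Finally, \eqref{eq:integral} says that $\int_0^\tau K(\chi^n-\chi)\to0$ uniformly in probability. Where $K$ is invertible, approximate $K^{-1}$ uniformly by step functions. This gives $\int(\chi^n-\chi)\to0$ over the interval, which completes (c).

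\subsubsection{Growing Vocabularies}

The estimates above pair $\chi$ in the $\ell_1$ norm with outputs in the $\ell_\infty$ norm, so their constants do not depend on $V$. Three points need a further argument.

\emph{Tails.} The proxy leaves the unused embeddings untouched and is otherwise independent of them. Condition on all the other initial parameters. For unused $j$, the following quantities at $\bt_i$ are linear in $E_j$, with operator norm at most $C$: the output $F_{\alpha j}$, the kernel entries between $F_{\alpha j}$ and the used outputs, and the backward vectors of $F_{\alpha j}$ that enter gates.

The first two are centered Gaussians of variance $O(1/n)$. Each such backward vector $v$ has centered Gaussian coordinates of bounded variance, and $\|(|v|-R)_+\|$ is a $C/\sqrt n$-Lipschitz function of the entries of $E_j$. Since $\log V=o(n)$, Gaussian concentration and a union bound apply. They show that these outputs and kernel entries are $\op$ uniformly in $j$, and that~\eqref{eq:tails} still holds.

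\emph{Convexity.} The previous point gives $\ell_\beta(\bar F)\le\ell(\bar F)+\op$, where $\ell$ includes the silent token. For the opposite direction, let $m=V-V_0$. Throughout $\mathcal B(\rho+1)$, with high probability,
\[
\max_{j>V_0}F_{\alpha j}\ge-\Big\|\frac1m\sum_{j>V_0}E_j\Big\|\ge-\frac{C}{\sqrt m}\longrightarrow0 .
\]
So $\ell_\beta(F)\ge\ell(F)-\op$, and the last bound in~\eqref{eq:monotone} becomes $b^{-1}\log(V_0+1)+\op$. Thus~\eqref{eq:follow} holds.

\emph{The limit.} By~\eqref{eq:follow}, the unused outputs and the mixed kernel entries are uniformly $\op$ along SGD too. Hence $\loss/\beta\to\ell(F)$, and~\eqref{eq:integral} holds for the used outputs. When some used logit has a positive limit, the unused tokens receive total probability at most $Ve^{-c\beta}\to0$. A used token whose logit has a negative limit also receives vanishing probability. These are the support conditions involving the silent token, so $\chi\in\partial\ell(F)$ as before. This completes the proof of Theorem~\ref{thm:limit}.\hfill$\square$

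\section{Practical Implications}\label{part:practice}

\begin{flushright}\textit{Till all are one.}\\ Optimus Prime\end{flushright}

We now use the limit to see what a tied Transformer learns first, how long learning takes, and which remedies restore laziness. Throughout, the Transformer is regular and the vocabulary is fixed or growing. Let $r_\alpha=O^{(L)}o_\alpha$ be the output of the last residual path at the marked position, and define at initialization
\[
\Sigma_{\alpha\alpha'}=\lim_{n\to\infty}\ip{r_\alpha}{r_{\alpha'}} .
\]
This matrix is a positive multiple of the limiting Gram matrix of the $o_\alpha$, and it does not depend on $\xi_L$.\footnote{$\Sigma$ is positive definite if the last block is a GELU MLP whose limiting inputs are nonzero and pairwise non-parallel. Indeed, a null vector $a$ would give an identity $\sum_\alpha a_\alpha\sigma(u_\alpha\cdot g)=0$ in $g$, for pairwise non-parallel $u_\alpha$. For each $\alpha'\ne\alpha$, differentiate along a direction orthogonal to $u_{\alpha'}$ but not to $u_\alpha$. Since $\sigma$ is not a polynomial, $a_\alpha=0$.}

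\subsection{Feature Learning with Tied Embeddings}

Let $\Gamma_{jk}(\tau)$ be the limit of $\ip{E_j}{E_k}$. With $c_\alpha$ from~\eqref{eq:F0}, define the weighted bigram frequencies
\[
Q_{jk}=\sum_{\alpha:\,x_\alpha=j}w_\alpha c_\alpha\pi_{\alpha k} .
\]

\begin{theorem}\label{thm:first}
Suppose that $\xi>0$ and that $\Sigma_{\alpha\alpha}>0$ for all $\alpha$.
\begin{enumerate}
\item[(a)] The function $\ell(F(\tau))$ starts at a positive value with a strictly negative derivative. For each $\tau>0$ covered by Theorem~\ref{thm:limit}, there is $c(\tau)>0$ such that $\Dis(\theta(\tau))\ge c(\tau)$ with high probability.
\item[(b)] If the distinct tokens $j,k\le V_0$ never occur together in one context, then
\[
\Gamma_{jk}(\tau)=2(Q_{jk}+Q_{kj})\,\tau+o(\tau)\qquad\text{as }\tau\downarrow0 .
\]
\end{enumerate}
\end{theorem}

In a bigram task, every context is a single token and all the $c_\alpha$ are equal. Part (b) then covers all pairs: two embeddings align at a rate proportional to how often the two words are adjacent. This happens at infinite width, under neural-tangent scaling.

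\begin{proof}
For small $\tau$, the unique maximizer of $F_\alpha(\tau)$ is $x_\alpha$. So $\chi(\tau)$ equals
\[
\chi^0_{\alpha j}=w_\alpha(\delta_{jx_\alpha}-\pi_{\alpha j}).
\]
The initial value of $\ell$ is $\sum_\alpha w_\alpha c_\alpha(1-\pi_{\alpha x_\alpha})>0$. By~\eqref{eq:inclusion}, its initial derivative is $-\lim\|J(\theta_0)^*\chi^0\|^2$.

To see that this is nonzero, let $\Pi$ be the orthogonal projection onto the span of the $o_\alpha$. Consider the direction $\delta O^{(L)}=O^{(L)}\Pi$. Its Frobenius norm is bounded because $\Pi$ has bounded rank, and it produces $\delta z_\alpha=r_\alpha$. The derivative of layer normalization is
\begin{equation}\label{eq:dLN}
\delta\hat z=\frac{P\,\delta z-\ip{\hat z}{\delta z}\,\hat z}{\sqrt{\|Pz\|^2+\epsilon}} .
\end{equation}
By~\eqref{eq:fresh}, we get $\delta F_{\alpha j}\to-c_\alpha\delta_{jx_\alpha}\Sigma_{\alpha\alpha}/(G_\alpha+\epsilon)$. So $\chi^0\cdot\delta F$ has a strictly negative limit by~\eqref{eq:nocopy}, and the initial derivative of $\ell$ is negative.

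Since $\ell(F(\tau))$ is nonincreasing, it lies below its initial value for all $\tau>0$. By~\eqref{eq:Fdis},
\[
4\Dis(\theta(\tau))\ge\ell(F(0))-\ell(F(\tau))-\op,
\]
which proves (a).

For (b), take $\tau$ small. Up to that time, $|\chi_k-\chi^0|_1\le CVe^{-c\beta}$ with high probability. Using~\eqref{eq:Jstable} with $\bt=\theta_0$ and the martingale bound on the noise, we find for every $R\ge1$ that
\[
\|\theta(\tau)-\theta_0+\tau J(\theta_0)^*\chi^0\|\le C\tau\big(R\tau+e^{-cR^2}\big)+\op .
\]
Let $\delta_{jk}F$ be the derivative of $F$ at $\theta_0$ along $E_j\mapsto E_j+\lambda E_k$. It follows that
\[
\Gamma_{jk}'(0)=-\lim_{n\to\infty}\chi^0\cdot(\delta_{jk}F+\delta_{kj}F).
\]
For fixed $\lambda$, the proof of~\eqref{eq:F0} shows that the perturbed output $F_{\alpha i}$ converges to
\[
c_\alpha(\lambda)\Big[\delta_{ix_\alpha}+\lambda\big(\delta_{ij}\delta_{x_\alpha k}+\delta_{ik}\delta_{x_\alpha j}\big)+\lambda^2\delta_{ij}\delta_{x_\alpha j}\Big].
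\]
Here $c_\alpha(\lambda)$ is continuous, with $c_\alpha(0)=c_\alpha$. It is also even, because a context that lacks $j$ or lacks $k$ gives $z_\alpha$ the same law at $\lambda$ and $-\lambda$. By~\eqref{eq:taylor} and~\eqref{eq:tails}, the symmetric difference quotient approximates $\delta_{jk}F$ within $C(R|\lambda|+e^{-cR^2})+\op$. Hence
\[
\delta_{jk}F_{\alpha i}\to c_\alpha\big(\delta_{ij}\delta_{x_\alpha k}+\delta_{ik}\delta_{x_\alpha j}\big).
\]
Pairing with $\chi^0$ gives $-(Q_{jk}+Q_{kj})$, and the same holds for $\delta_{kj}F$.
\end{proof}

\subsection{Learning Time with a Weak Skip Path}

Ref.~\cite{DYZ} suggests removing the contact term by dropping one skip path. We first ask what happens if the last skip path is only weakened. In that case we can follow the whole transient, for any fixed depth and MLP multiplier.

\begin{theorem}\label{thm:time}
Fix $\xi_1,\dots,\xi_{L-1}>0$, and suppose that $\Sigma$ is positive definite. There are $\xi_*,c,C>0$ such that, for every fixed $\xi_L\in(0,\xi_*]$, Theorem~\ref{thm:limit} holds on all bounded intervals. Moreover, there is a time $\tau_*\in[c\,\xi_L,C\xi_L]$, independent of $s$, $\eta$ and the minibatch scheme, with the following properties.
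\begin{enumerate}
\item[(a)] For $\tau<\tau_*$, the loss after $\tau\beta/\eta$ steps is at least $c(\tau_*-\tau)\beta$ with high probability.
\item[(b)] For $\tau\ge\tau_*$, this loss is $o(\beta)$ in probability.
\item[(c)] For $\tau_*\le\tau<\tau'$, the predicted distribution on context $\alpha$, averaged over the steps from $\tau\beta/\eta$ to $\tau'\beta/\eta$, converges in probability to $\pi_\alpha$.
\end{enumerate}
\end{theorem}

At $s=0$, learning therefore takes $(\tau_*+o(1))\sqrt n/\eta$ steps, although the neural tangent kernel is of order one throughout.

\begin{proof}
We first bound $K(0)$ from below. For an array $\omega$, the gradient of $\omega\cdot F$ with respect to $O^{(L)}$ is $n^{-1}\sum_\alpha v_\alpha o_\alpha^\top$. Here $v_\alpha$ is the image of $\sum_j\omega_{\alpha j}E_j$ under the symmetric map~\eqref{eq:dLN}. On the range of $P$, that map has eigenvalues at least $\epsilon/(\|Pz_\alpha\|^2+\epsilon)^{3/2}$. The vectors $PE_j$ are asymptotically orthonormal. Therefore
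\[
\omega\cdot K(0)\omega\ge c\,\lambda_{\min}(\Sigma)\lim_{n\to\infty}\sum_\alpha\|v_\alpha\|^2\ge2\lambda\,|\omega|^2
\]
for some $\lambda>0$ independent of $\xi_L$. The modulus of continuity of $K$ is also independent of $\xi_L$. So $K(\tau)\succeq\lambda I$ on an interval $[0,\tau_1]\subset[0,\tau_0]$ that does not depend on $\xi_L$.

Let $\mu$ be the smallest positive value of $w_\alpha\pi_{\alpha j}$. If $\ell(F)>0$, then some token $j$ with $\pi_{\alpha j}>0$ fails to maximize $F_\alpha$. Every subgradient then has $\chi_{\alpha j}=-w_\alpha\pi_{\alpha j}$, so $|\chi|\ge\mu$. By~\eqref{eq:inclusion}, as long as $\ell>0$ and $\tau\le\tau_1$,
\[
-C\le\frac{d}{d\tau}\ell(F(\tau))\le-\lambda\mu^2 .
\]
The initial value of $\ell$ lies between two constant multiples of $\xi_L$. For small $\xi_L$, it therefore reaches zero at a time $\tau_*<\tau_1$ of order $\xi_L$. This gives (a).

Case (ii) of Theorem~\ref{thm:limit} now applies and gives (b). After $\tau_*$, both $F$ and $K$ are constant and $K$ is invertible, so $\chi=0$. Part (c) then follows from Theorem~\ref{thm:limit}(c).
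\end{proof}

\subsection{Comparison of Remedies}

Dropping a skip path entirely does restore laziness, and so does untying. Switching to Adam does not remove the delay.

\begin{corollary}
Consider a regular Transformer with $s\in[0,1)$.
\begin{enumerate}
\item[(a)] Suppose that some $\xi_l=0$, or that the head uses an independent copy of the embeddings with the same scalings. Then, under SGD, $\|\theta(\tau)-\theta_0\|\to0$ in probability, uniformly for bounded $\tau$.
\item[(b)] Suppose that the head is tied and $\xi>0$. Train with Adam, using the learning-rate factors of Ref.~\cite{DYZ}, a bounded schedule, fixed decay rates with $\beta_1^2<\beta_2$, and no weight decay. With high probability, the loss stays above $c\beta$ for the first $c\beta$ steps.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) The proof of Theorem~\ref{thm:limit} applies unchanged to an untied head. In both situations $F(0)=0$, so case (ii) holds with $\tau_*=0$.

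(b) By Cauchy--Schwarz, each coordinate of Adam's normalized update is bounded by a constant that depends on $\beta_1$ and $\beta_2$. The learning-rate factors are $O(1/\beta)$ for embeddings and $O(1/(n\beta))$ for matrices. So each step moves the parameters on which $\Dis$ depends by $O(1/\beta)$ in the norm~\eqref{eq:metric}. Lemma~\ref{lem:stable} gives $\Dis(\theta_k)\le Ck/\beta$ for $k\le c\beta$, and~\eqref{eq:nolazy} finishes the proof.
\end{proof}

Three questions remain open. For MLP blocks with unit skip gains, we have proved the limit only up to the width-independent time $\tau_0$. For the unnormalized $1/\sqrt{\Ch}$ attention of Ref.~\cite{DYZ}, we have ruled out lazy training but have not identified the limit. For Adam we have only a lower bound on the learning time, and we have not treated weight decay.

\appendix
\section{Tales of Tails}

We prove Lemma~\ref{lem:tails}. Since $|\bar\chi_i|_1\le2$ and $J$ is bounded on $\mathcal B(1)$, the proxy stays in $\mathcal B(1)$ for a time that does not depend on $b$. We take $\tau_0$ below this time. All scalars of the graph, and all inner products between its vectors at any two steps, then have limits bounded by $C$.

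The norm $\sg X=\sup_{p\ge1}p^{-1/2}(\E|X|^p)^{1/p}$ controls Gaussian tails. We'll bound it, uniformly in $b$, for every limiting variable. This gives $\E(|X|-R)_+^2\le Ce^{-cR^2}$, and then~\eqref{eq:tails} follows from the Master Theorem. All constants below are independent of $b$ and the skip gains.

\paragraph{The limiting recursion.}
Each step of the proxy computes a fixed number $N$ of vectors. We list them in order: first all forward vectors, beginning with the embeddings, and then the backward vectors of all outputs. Let $X_{ia}$ be the limiting variable of vector $a$ in step $i$, and order the pairs $(i,a)$ lexicographically. There are two kinds of nodes.

A \emph{pointwise node} is a function of earlier nodes of the same step. It is a linear combination with bounded coefficients, a map $\phi$, or a gate.

A \emph{matrix node} $a$ multiplies an earlier node $a^-$ of the same step by a current matrix or its transpose. By~\eqref{eq:proxy} and~\eqref{eq:master},
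\begin{equation}\label{eq:node}
X_{ia}=g_{ia}+\sum_{(k,e)<(i,a)}\kappa_{ia}^{ke}X_{ke^-}+\gamma\sum_{k<i}\sum_{e}\lambda_{ia}^{ke}X_{ke} .
\end{equation}
The first sum runs over matrix nodes, and the second is the learned part of the matrix. Here $g_{ia}$ is Gaussian with bounded variance, and
\begin{equation}\label{eq:coeff}
|\lambda_{ia}^{ke}|\le C,\qquad|\kappa_{ia}^{ke}|\le C\,\E\bigg|\frac{\partial X_{ia^-}}{\partial g_{ke}}\bigg| .
\end{equation}
The embeddings also have the form~\eqref{eq:node}, with $\kappa=0$ and with $g_{ia}$ their initial value.

The softmax enters this recursion only through bounded deterministic coefficients. It is never differentiated, which is why the estimates will not depend on $b$.

\paragraph{The induction.}
We construct nondecreasing sequences $A_a$, $B_a$, $S_a$, for $a=1,\dots,N$, such that whenever $i\gamma\le\tau_0$,
\begin{equation}\label{eq:hyp}
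|\kappa_{ia}^{ie}|\le A_a,\qquad|\kappa_{ia}^{ke}|\le\gamma B_a\quad(k<i),\qquad\sg{X_{ia}}\le S_a .
\end{equation}
Constants with index $0$ are zero.

Fix a matrix node $(k_0,e_0)$, and put
\[
D_{ia}=\frac{\partial X_{ia}}{\partial g_{k_0e_0}},\qquad m_i=\gamma\sum_{k<i}\sum_e|D_{ke}|,\qquad Y_{ia}=1+\sum_{e<a}|X_{ie}| .
\]
Write $Y_i=Y_{i,N+1}$. If the coefficient bounds in~\eqref{eq:hyp} hold up to and including $(i,a)$, then
\begin{equation}\label{eq:deriv}
|D_{ia}|\le C_aY_{ia}\big[\mathbf 1_{i=k_0}+(1+B_a)m_i\big],
\end{equation}
where $C_a$ is nondecreasing in $a$ and depends only on the graph and on $A_1,\dots,A_a$.

To prove~\eqref{eq:deriv}, we induct on $a$. Differentiating~\eqref{eq:node} gives
\[
|D_{ia}|\le\mathbf 1_{i=k_0}+NA_a\max_{e<a}|D_{ie}|+(NB_a+C)m_i .
\]
Pointwise nodes other than gates have bounded partial derivatives. So forward nodes satisfy~\eqref{eq:deriv} even without the factor $Y_{ia}$. A gate with backward input $e$ satisfies
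\[
|D_{ia}|\le C|D_{ie}|+C|X_{ie}|\max_{f\text{ forward}}|D_{if}| .
\]
The unbounded factor $|X_{ie}|$ multiplies only forward derivatives. It therefore appears to the first power, as claimed.

Now assume~\eqref{eq:hyp} at all nodes before $(i,a)$. We verify its three parts at $(i,a)$.

\emph{Responses within a step.} If $k_0=i$, then $m_i=0$. By~\eqref{eq:coeff} and~\eqref{eq:deriv} at the node $a^-$, it suffices to take
\begin{equation}\label{eq:A}
A_a\ge C\,C_{a-1}(1+NS_{a-1}).
\end{equation}

\emph{Responses to earlier steps.} Let $k_0<i$. By~\eqref{eq:deriv}, we have $m_{k_0+1}\le\gamma NC_NY_{k_0}$ and
\[
m_{k+1}\le m_k\big(1+\gamma NC_N(1+B_N)Y_k\big),\qquad k_0<k<i .
\]
Hence $m_i\le\gamma NC_NY_{k_0}e^Z$, where $Z=NC_N(1+B_N)\,\gamma\sum_{k<i}Y_k$. The triangle inequality gives
\begin{equation}\label{eq:small1}
\sg Z\le\tau_0\,NC_N(1+B_N)(1+NS_N).
\end{equation}
If the right side is below a suitable absolute constant, then $\E e^{2Z}\le4$. H\"older's inequality with exponents $4,4,2$ then gives
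\[
|\kappa_{ia}^{k_0e_0}|\le C\,C_N(1+B_{a-1})\,\E[Y_{ia}m_i]\le\gamma\,C'(1+B_{a-1}),
\]
where $C'$ depends only on the graph, $C_N$ and $S_N$. So it suffices to take
\begin{equation}\label{eq:B}
B_a\ge C'(1+B_{a-1}).
\end{equation}

\emph{Sizes.} All pointwise nodes grow at most linearly. This includes the gates, because $\partial\phi$ is bounded. Together with~\eqref{eq:node} and the two bounds just proved, this gives
\begin{equation}\label{eq:small2}
\sg{X_{ia}}\le C(1+A_a)(1+S_{a-1})+C\tau_0(1+B_N)S_N .
\end{equation}
If the last term is at most one, it suffices to take
\begin{equation}\label{eq:S}
S_a\ge C(1+A_a)(1+S_{a-1})+1 .
\end{equation}

\paragraph{The order of the choices.}
Conditions~\eqref{eq:A} and~\eqref{eq:S} involve neither the $B_a$ nor $\tau_0$. So we first choose $A_a$, $C_a$ and $S_a$ successively for $a=1,\dots,N$. This fixes $C'$, and we next choose the $B_a$ by~\eqref{eq:B}. Last, we take $\tau_0$ small enough to meet the requirements following~\eqref{eq:small1} and~\eqref{eq:small2}. The induction closes, and $\sg{X_{ia}}\le S_N$ whenever $i\gamma\le\tau_0$.\hfill$\square$

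\begin{thebibliography}{99}
\bibitem{JGH} A.~Jacot, F.~Gabriel and C.~Hongler, ``Neural Tangent Kernel: Convergence and Generalization in Neural Networks,'' arXiv:1806.07572.
\bibitem{COB} L.~Chizat, E.~Oyallon and F.~Bach, ``On Lazy Training in Differentiable Programming,'' arXiv:1812.07956.
\bibitem{YH} G.~Yang and E.~J.~Hu, ``Feature Learning in Infinite-Width Neural Networks,'' arXiv:2011.14522.
\bibitem{Yaida} S.~Yaida, ``Meta-Principled Family of Hyperparameter Scaling Strategies,'' arXiv:2210.04909.
\bibitem{DYZ} E.~Dinan, S.~Yaida and S.~Zhang, ``Effective Theory of Transformers at Initialization,'' arXiv:2304.02034.
\bibitem{PW} O.~Press and L.~Wolf, ``Using the Output Embedding to Improve Language Models,'' arXiv:1608.05859.
\bibitem{KB} D.~S.~Kalra and M.~Barkeshli, ``Quantifying Hyperparameter Transfer and the Importance of Embedding Layer Learning Rate,'' arXiv:2605.21486.
\bibitem{LHAG} A.~Lopardo, A.~Harish, C.~Arnett and A.~Gupta, ``Weight Tying Biases Token Embeddings Towards the Output Space,'' arXiv:2603.26663.
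\bibitem{Tyurin} A.~Tyurin, ``From Logistic Regression to the Perceptron Algorithm: Exploring Gradient Descent with Large Step Sizes,'' arXiv:2412.08424.
\bibitem{SKI} M.~Sakai, R.~Karakida and M.~Imaizumi, ``Infinite-Width Limit of a Single Attention Layer: Analysis via Tensor Programs,'' arXiv:2506.00846.
\bibitem{TPT} ``Infinite-Width Limit of Transformers via Tensor Programs,'' arXiv:2612.43392.
\bibitem{BCP} B.~Bordelon, H.~T.~Chaudhry and C.~Pehlevan, ``Infinite Limits of Multi-head Transformer Dynamics,'' arXiv:2405.15712.
\bibitem{muAP} ``$\mu$AP: Feature Learning with Standard Attention in the Infinite-Width Limit,'' arXiv:2612.50218.
\bibitem{TP3} G.~Yang, ``Tensor Programs III: Neural Matrix Laws,'' arXiv:2009.10685.
\bibitem{DR} J.~C.~Duchi and F.~Ruan, ``Stochastic Methods for Composite and Weakly Convex Optimization Problems,'' arXiv:1703.08570.
\bibitem{DD} D.~Davis and D.~Drusvyatskiy, ``Stochastic Model-Based Minimization of Weakly Convex Functions,'' arXiv:1803.06523.
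\bibitem{CCM} M.~Celentano, C.~Cheng and A.~Montanari, ``The High-Dimensional Asymptotics of First Order Methods with Random Data,'' arXiv:2112.07572.
\bibitem{Yud} V.~I.~Yudovich, ``Non-Stationary Flow of an Ideal Incompressible Liquid,'' \emph{USSR Comput.\ Math.\ Math.\ Phys.} \textbf{3} (1963) 1407--1456.
\bibitem{CCFF} L.~Chizat, M.~Colombo, X.~Fern\'andez-Real and A.~Figalli, ``Infinite-Width Limit of Deep Linear Neural Networks,'' arXiv:2211.16980.
\bibitem{TP5} G.~Yang et al., ``Tensor Programs V: Tuning Large Neural Networks via Zero-Shot Hyperparameter Transfer,'' arXiv:2203.03466.
\end{thebibliography}

\end{document}
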